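# A short proof of the consistency of banded sample covariance matrices under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharjee and Bose showed that, under a trace condition, the banded sample covariance matrix of dependent Gaussian observations converges in operator norm at the rate found by Bickel and Levina for independent observations. We give a short, self-contained proof. Adding independent noise to two rows of the data matrix turns them into independent standard Gaussian vectors, and Jensen's inequality then reduces the problem to one Gaussian integral. No concentration inequality is quoted. The resulting bound is explicit and holds in expectation for every sample size and dimension. The same lemma covers their other two dependence models and tapered estimators.

**Key words and phrases.** Covariance matrices, dependent observations, banding, tapering, trace condition, Gaussian coupling, operator norm.

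**AMS Subject Classifications.** Primary 62H12; Secondary 60E15, 62F12

## 1 Introduction

In genomics and brain imaging, the number $p$ of variables often exceeds the number $n$ of observations. The data form a $p\times n$ matrix $X$, and one wishes to estimate the common covariance matrix $\Sigma_p$ of its columns. The sample covariance matrix must then be regularized. For independent Gaussian columns, [Bickel and Levina, 2008] obtained operator norm rates for its banded and tapered versions when $n^{-1}\log p\to0$.

Observations collected over time are seldom independent. [Bhattacharjee and Bose, 2013] proved that the Bickel–Levina banding rate persists under a condition on the traces of powers of certain correlation matrices. This is their Theorem 3.1, and it is our subject. Their proof writes each sample covariance as a difference of two quadratic forms and finds the characteristic functions of these by analytic continuation. It then bounds all the cumulants and applies a large deviation theorem of [Saulis and Statulevičius, 1991].

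The shortest alternative that we know goes through the Hanson–Wright inequality (see [Rudelson and Vershynin, 2013], [Ziemann, 2025]). For stationary Gaussian series, [Basu and Michailidis, 2015, Proposition 2.4] split each sample covariance into three quadratic forms and apply that inequality to each. The closest work is [Shu and Nan, 2019], who use it without stationarity and show that only the autocorrelation matrices of the individual rows matter. Their entrywise estimates are strong enough to give the rates considered here. On this route the work lies in the Hanson–Wright inequality. Even for Gaussian variables, its proof diagonalizes the form, multiplies the moment generating functions of unequally weighted centered $\chi^2$ variables, and estimates the logarithm of each factor (see [Laurent and Massart, 2000], [Moshksar, 2021]).

We replace the splitting and the whole analysis of quadratic forms by one identity. If each row of $X$ has covariance matrix of norm at most $K$, then for each pair $j,k$ there are standard Gaussian vectors $G,H\in\mathbb R^n$, *independent of each other*, such that
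$$
n(\hat\sigma_{jk}-\sigma_{jk})=2K\,E(G'H\mid X).
$$
By Jensen's inequality it is enough to study $G'H$. The dependence between columns, the correlation between rows and the centering all disappear in this one step, and diagonal entries need no separate treatment. The complete proof of the main theorem consists of Lemma 4.1 and Section 4.2.

The ingredients are classical. Comparing Gaussian laws by adding independent noise goes back at least to [Anderson, 1955]. The identity is a degree two instance of the rule that conditional expectation commutes with Wick products [Janson, 1997, Chapter 4]. It is related to the Gaussian decoupling used for independent samples by [Levina and Vershynin, 2012], which makes the two factors independent but leaves their covariance unchanged. Our passage from moment generating functions to an expected maximum is standard [Boucheron et al., 2013, Section 2.5], and the passage from entries to the operator norm is that of [Bickel and Levina, 2008]. Our contribution is to apply the noise construction to this problem, which we have not seen done before. We claim no new rate.

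Section 2 describes the model. Section 3 states the main theorem (Theorem 3.1), followed by the results for two further dependence classes and for tapering (Theorems 3.2–3.4). Section 4 contains the proofs.

## 2 The model, assumptions and examples

The setting is that of [Bhattacharjee and Bose, 2013]. Let $p=p(n)\ge2$, and let the entries of $X=((x_{js}))_{p\times n}$ be jointly Gaussian with mean zero. Write $C_1,\dots,C_n\in\mathbb R^p$ for the columns and $X_1,\dots,X_p\in\mathbb R^n$ for the rows, all regarded as column vectors. Assume that
$$
\operatorname{Var}(C_s)=\Sigma_p=((\sigma_{jk})),\qquad \operatorname{Cov}(C_s,C_t)=\Lambda_{st}*\Sigma_p\quad(s\ne t),
$$
where $*$ is the entrywise product. The matrices $\Lambda_{st}$ may depend on $n$. For a matrix $A$, let $\|A\|_2$ be its operator norm and $\|A\|_\infty$ its largest absolute entry.

Fix $\epsilon,\alpha,C>0$. We write $\Sigma_p\in\mathcal U(\epsilon,\alpha,C)$ if the eigenvalues of $\Sigma_p$ lie in $[\epsilon,\epsilon^{-1}]$ and
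$$
\max_j\sum_{k:|j-k|>h}|\sigma_{jk}|\le Ch^{-\alpha}\qquad\text{for all }h>0. \tag{2.1}
$$
This is assumed throughout. In particular, $|\sigma_{jk}|\le\epsilon^{-1}$. Bhattacharjee and Bose also require every $\sigma_{jk}$ to be non-zero, which we do not need.

**Cross covariance structures.** Let $\Gamma_\pm^{jk}$ be the $n\times n$ correlation matrix of the vector $X_j/\sqrt{\sigma_{jj}}\pm X_k/\sqrt{\sigma_{kk}}$. We omit $\Gamma_-^{jj}$, which is undefined. With $\rho_{jk}=\sigma_{jk}/\sqrt{\sigma_{jj}\sigma_{kk}}$, the off-diagonal entries are
$$
\Gamma_\pm^{jk}(s,t)=\frac{\Lambda_{st}(j,j)\pm\rho_{jk}\big(\Lambda_{st}(j,k)+\Lambda_{st}(k,j)\big)+\Lambda_{st}(k,k)}{2(1\pm\rho_{jk})}.
$$
Note that $\operatorname{Var}(X_j)=\sigma_{jj}\Gamma_+^{jj}$. The *trace condition* requires that, for some $M>0$,
$$
\sup_{n,j,k}\,n^{-1}\operatorname{Tr}\big((\Gamma_\pm^{jk})^r\big)\le M^r,\qquad r=1,2,\dots \tag{2.2}
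$$

The other two models ask for weak dependence among late columns or among distant columns. For integers $0\le l_n<n$ and $1\le a_n<n$, the conditions are, respectively,
$$
\max_{l_n<s<t\le n}\|\Lambda_{st}\|_\infty=O(n^{-2}l_n), \tag{2.3}
$$
$$
\max_{|s-t|\ge a_n}\|\Lambda_{st}\|_\infty=O(n^{-2}a_n). \tag{2.4}
$$
They hold on the classes $\mathcal L(l_n,n\ge1)$ and $\mathcal A(a_n,n\ge1)$ of [Bhattacharjee and Bose, 2013].

**Example 2.1.** Suppose $\operatorname{Var}(\operatorname{vec}X)=\Delta_n\otimes\Sigma_p$, where $\Delta_n$ is a correlation matrix. Then every $\Gamma_\pm^{jk}$ equals $\Delta_n$, so (2.2) holds if $\|\Delta_n\|_2\le M$ for all $n$.

**Example 2.2.** Let $x_{js}=z_{j+s}$, where $\{z_i\}$ is a centered Gaussian sequence with $\operatorname{Cov}(z_i,z_j)=2^{-|i-j|}$. Then $\|\operatorname{Var}(X_j)\|_2\le3$, and $0<\rho_{jk}\le1/2$ for $j\neq k$. Hence $\|\Gamma_\pm^{jk}\|_2\le12$ and (2.2) holds. However, one variable occurs $\min(n,p)$ times in $X$, so $\|\operatorname{Var}(\operatorname{vec}X)\|_2\ge\min(n,p)$. Thus the trace condition does not bound the covariance of the whole data matrix, and for this reason we shall add noise to only two rows at a time. When that covariance is bounded, sharper rates are available [Huang et al., 2026].

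## 3 Results

Put $\hat\Sigma_p=n^{-1}XX'=((\hat\sigma_{jk}))$ and
$$
L=2\log(2p^2).
$$
Since $p\ge2$, we have $L\le6\log p$. All bounds are stated in expectation. The corresponding $O_P$ statements follow from Markov's inequality.

**Banding.** For $A=((a_{jk}))$ and $h>0$, let $B_h(A)=((a_{jk}1(|j-k|\le h)))$. The first result contains Theorem 3.1 of [Bhattacharjee and Bose, 2013].

**Theorem 3.1.** *Suppose $\Sigma_p\in\mathcal U(\epsilon,\alpha,C)$ and (2.2) holds. Then for all $n$ and all $h>0$,*
$$
E\|B_h(\hat\Sigma_p)-\Sigma_p\|_2\le\frac{2M}{\epsilon}(2h+1)\frac{\sqrt{L(n+L)}}{n}+Ch^{-\alpha}. \tag{3.1}
$$
*In particular, if $\log p=O(n)$ and $k_n\asymp(n^{-1}\log p)^{-\frac1{2(\alpha+1)}}$, then*
$$
E\|B_{k_n}(\hat\Sigma_p)-\Sigma_p\|_2=O\Big[(n^{-1}\log p)^{\frac{\alpha}{2(\alpha+1)}}\Big].
$$

**Remark 3.1.** The condition $\log p=O(n)$ says only that $k_n$ stays away from zero. It is implicit in the original theorem, and it includes the whole regime $n^{-1}\log p\to0$ in which the stated rate tends to zero.

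The next two results contain Theorems 3.2 and 3.3 of the same paper.

**Theorem 3.2.** *Suppose $\Sigma_p\in\mathcal U(\epsilon,\alpha,C)$ and (2.3) holds, with $\delta_n:=n^{-1}l_n\log p\to0$ and $\liminf n^{-1}l_n^2\log p>0$. If $k_n\asymp\delta_n^{-1/(\alpha+1)}$, then*
$$
E\|B_{k_n}(\hat\Sigma_p)-\Sigma_p\|_2=O\big(\delta_n^{\alpha/(\alpha+1)}\big).
$$

**Theorem 3.3.** *Suppose $\Sigma_p\in\mathcal U(\epsilon,\alpha,C)$ and (2.4) holds, with $\delta_n:=a_n\sqrt{n^{-1}\log p}\to0$. If $k_n\asymp\delta_n^{-1/(\alpha+1)}$, then*
$$
E\|B_{k_n}(\hat\Sigma_p)-\Sigma_p\|_2=O\big(\delta_n^{\alpha/(\alpha+1)}\big).
$$

**Tapering.** Let $g:[0,\infty)\to[0,1]$ be non-increasing and integrable, with $g(0)=1$ and $1-g(x)=O(x^\gamma)$ near zero for some $\gamma>0$. For $\tau>0$, put $R_\tau(A)=((a_{jk}\,g(|j-k|/\tau)))$.

**Theorem 3.4.** *Assume the conditions of one of Theorems 3.1–3.3. In the first case, assume $\log p=O(n)$ and put $\delta_n=\sqrt{n^{-1}\log p}$. Let $\beta=\frac{\alpha\gamma}{(1+\alpha)(1+\gamma)}$. If $\tau_n\asymp\delta_n^{\beta-1}$, then*
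$$
E\|R_{\tau_n}(\hat\Sigma_p)-\Sigma_p\|_2=O(\delta_n^\beta).
$$

**Remark 3.2.** These are the rates in Theorems 3.4–3.6 of [Bhattacharjee and Bose, 2013], and $\tau_n$ agrees with their choice in the first case. In the other two cases their printed choice is $\tau_n\asymp\delta_n^{(\beta-1)/2}$. This appears to be a misprint, since it does not give the stated rate in general. For instance, take independent columns, $\sigma_{jk}=2^{-|j-k|}$, $g(x)=e^{-x}$, $\gamma=1$ and $\alpha=3$. The $(1,2)$ entry then has random error $O_P(\delta_n)$ and bias of exact order $\tau_n^{-1}\asymp\delta_n^{5/16}$, whereas $\delta_n^\beta=\delta_n^{3/8}$.

## 4 Proofs

We write $|v|$ for the Euclidean length of a vector. For symmetric $A$,
$$
\|A\|_2\le\max_j\sum_k|a_{jk}|, \tag{4.1}
$$
as one sees by reading the equation $Av=\lambda v$ at a coordinate of $v$ of largest modulus.

### 4.1 A lemma

**Lemma 4.1.** *Let $Y$ be a $p\times m$ matrix with jointly Gaussian, mean zero entries. Suppose that its rows $Y_1,\dots,Y_p$ satisfy $\|\operatorname{Var}(Y_j)\|_2\le K$ for some $K>0$. Then*
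$$
E\|YY'-E(YY')\|_\infty\le2K\sqrt{L(m+L)}.
$$

*Proof.* Dividing $Y$ by $\sqrt{2K}$, we may assume $K=1/2$. Put $D=YY'-E(YY')$. Fix $j$ and $k$, possibly equal, and let $S$ be the covariance matrix of $(Y_j,Y_k)\in\mathbb R^{2m}$. For $u,v\in\mathbb R^m$,
$$
\operatorname{Var}(u'Y_j+v'Y_k)\le2\operatorname{Var}(u'Y_j)+2\operatorname{Var}(v'Y_k)\le|u|^2+|v|^2,
$$
so $I_{2m}-S$ is non-negative definite. Take $(\xi,\eta)\sim\mathcal N(0,I_{2m}-S)$ independent of $Y$, and set
$$
G=Y_j+\xi,\qquad H=Y_k+\eta.
$$
Then $(G,H)\sim\mathcal N(0,I_{2m})$, that is, $G$ and $H$ are independent standard Gaussian vectors.

Now $E(G'H\mid Y)=Y_j'Y_k+E(\xi'\eta)$. The left side has mean zero, so the constant $E(\xi'\eta)$ equals $-E(Y_j'Y_k)$. Thus
$$
D_{jk}=E(G'H\mid Y).
$$
Apply Jensen's inequality, and then integrate over $G$ and over $H$. For $|\theta|<1$ this gives
$$
Ee^{\theta D_{jk}}\le Ee^{\theta G'H}=Ee^{\theta^2|H|^2/2}=(1-\theta^2)^{-m/2}.
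$$
This holds for every pair $j,k$. So for $0<\theta<1$, by Jensen's inequality again,
$$
e^{\theta E\|D\|_\infty}\le Ee^{\theta\|D\|_\infty}\le\sum_{j,k}E\big(e^{\theta D_{jk}}+e^{-\theta D_{jk}}\big)\le2p^2(1-\theta^2)^{-m/2}.
$$
Choose $\theta^2=L/(m+L)$. The right side becomes $e^{L/2}(1+L/m)^{m/2}\le e^L$. Hence $E\|D\|_\infty\le L/\theta=\sqrt{L(m+L)}$. □

### 4.2 Proof of Theorem 3.1

Fix $n$ and $j$. Since $\Gamma_+^{jj}$ is non-negative definite, (2.2) gives
$$
\|\Gamma_+^{jj}\|_2^r\le\operatorname{Tr}\big((\Gamma_+^{jj})^r\big)\le nM^r.
$$
Taking $r$-th roots and letting $r\to\infty$, we get $\|\Gamma_+^{jj}\|_2\le M$. Therefore $\|\operatorname{Var}(X_j)\|_2\le M/\epsilon$, and Lemma 4.1 with $Y=X$ yields
$$
e_n:=E\|\hat\Sigma_p-\Sigma_p\|_\infty\le\frac{2M}{\epsilon}\,\frac{\sqrt{L(n+L)}}{n}.
$$
Each row of $B_h(\hat\Sigma_p)-\Sigma_p$ has at most $2h+1$ entries inside the band, and its entries outside the band are the $-\sigma_{jk}$. By (4.1) and (2.1),
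$$
E\|B_h(\hat\Sigma_p)-\Sigma_p\|_2\le(2h+1)e_n+Ch^{-\alpha}. \tag{4.2}
$$
This proves (3.1).

If $\delta_n=\sqrt{n^{-1}\log p}$ is bounded, then $e_n=O(\delta_n)$. With $h=k_n\asymp\delta_n^{-1/(\alpha+1)}$, both terms in (4.2) are $O(\delta_n^{\alpha/(\alpha+1)})$. □

**Remark 4.1.** We used (2.2) only for the matrices $\Gamma_+^{jj}$. If instead it is assumed only for $j\ne k$, the theorem holds with $2M$ in place of $M$. Indeed, the same argument gives $\|\Gamma_\pm^{jk}\|_2\le M$, and
$$
\Gamma_+^{jj}+\Gamma_+^{kk}=(1+\rho_{jk})\Gamma_+^{jk}+(1-\rho_{jk})\Gamma_-^{jk}.
$$

### 4.3 Proof of Theorem 3.2

Inequality (4.2) does not depend on the cross covariance structure, so it suffices to show that $e_n=O(\delta_n)$. As in [Bhattacharjee and Bose, 2013], we treat the first $l_n$ columns one by one. If $Y$ is the matrix of the remaining columns, then
$$
XX'=\sum_{s\le l_n}C_sC_s'+YY'.
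$$
Lemma 4.1 applies to each $C_s$ with $m=1$ and $K=\epsilon^{-1}$. By (2.3) and (4.1), it applies to $Y$ with $m=n-l_n$ and $K=\epsilon^{-1}(1+O(l_n/n))=O(1)$. The triangle inequality gives
$$
e_n=O\Big((l_n+1)\,n^{-1}\log p+\sqrt{n^{-1}\log p}\Big).
$$
The $\liminf$ condition implies that $l_n\ge1$ for large $n$, and that
$$
\sqrt{n^{-1}\log p}=\delta_n\,(n^{-1}l_n^2\log p)^{-1/2}=O(\delta_n).
$$
Hence $e_n=O(\delta_n)$. □

### 4.4 Proof of Theorem 3.3

Every entry of $\operatorname{Var}(X_j)$ has modulus at most $\epsilon^{-1}$. By (2.4), the entries with $|s-t|\ge a_n$ are $O(n^{-2}a_n)$, uniformly in $j,s,t$. So (4.1) gives
$$
\max_j\|\operatorname{Var}(X_j)\|_2\le(2a_n-1)\epsilon^{-1}+O(a_n/n)=O(a_n).
$$
Since $\delta_n\to0$ forces $L=o(n)$, Lemma 4.1 yields $e_n=O(a_n\sqrt{L/n})=O(\delta_n)$. Now apply (4.2). □

### 4.5 Proof of Theorem 3.4

In each of the three cases, $\delta_n$ is bounded and we have shown that $e_n=O(\delta_n)$. The $(j,k)$ entry of $R_\tau(\hat\Sigma_p)-\Sigma_p$ is
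$$
g(|j-k|/\tau)(\hat\sigma_{jk}-\sigma_{jk})-\big(1-g(|j-k|/\tau)\big)\sigma_{jk}.
$$
Since $g$ is non-increasing, $\sum_kg(|j-k|/\tau)\le1+2\tau\int_0^\infty g$. Since $0\le g\le1$, there is a constant $c$ with $1-g(x)\le cx^\gamma$ for all $x\ge0$. For any $h>0$, use this bound on the at most $2h$ indices with $0<|j-k|\le h$, and use (2.1) on those with $|j-k|>h$. Then (4.1) gives
$$
E\|R_\tau(\hat\Sigma_p)-\Sigma_p\|_2\le\Big(1+2\tau\int_0^\infty g\Big)e_n+\frac{2c}{\epsilon}\,h^{1+\gamma}\tau^{-\gamma}+Ch^{-\alpha}.
$$
Take $\tau=\tau_n$ and, following [Bhattacharjee and Bose, 2013], $h=\delta_n^{-\beta/\alpha}$. The first and third terms are $O(\delta_n^\beta)$. So is the second, because $\gamma(1-\beta)-(1+\gamma)\beta/\alpha=\beta$. □
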